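\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\sX{\mathsf X}
\def\sY{\mathsf Y}
\def\sU{\mathsf U}
\def\sZ{\mathsf Z}
\def\cP{\mathcal P}
\def\M{\mathcal M}
\def\E{\mathbb E}
\def\F{\mathbb F}
\def\oJ{\overline J}
\def\uJ{\underline J}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\Lip}{Lip}

\title{Kernel Topologies for Zero-Sum Bayesian Games:\\
Depth of Beliefs and the Limits of Model Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a zero-sum Bayesian game, the policies are stochastic kernels, and so are the beliefs that make up the model. We study what can be learned about such a game from $n$ independent samples when no density is assumed. The state and signal spaces are compact metric, each player has at most $m$ actions, and the cost is continuous and bounded by one.
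(i) For every information structure, beliefs of order $k$ determine the value, and a pair of nearly optimal policies, to within $6\log m/k$. The order $\min\{1,\log m/k\}$ is sharp. This settles a quantitative form of a continuity problem of Mertens.
(ii) If the signal marginals converge in total variation, then the beliefs converge in the strong kernel mean embedding topology if and only if the values of all finite games with signal-dependent costs converge. We characterize the structures at which optimal policies are robust as well.
(iii) The value, and $\varepsilon$-optimal policies for each fixed $\varepsilon>0$, can be learned for every information structure. Yet in one $2\times2$ game with signals in the Cantor set, no rule has vanishing regret for all structures with weakly continuous beliefs.
(iv) For finitely many states, signals in a cube and Wasserstein--Lipschitz beliefs, the beliefs can be learned at a polynomial rate, while the minimax error for the value and the minimax regret have order $\min\{1,\log m/\log n\}$.
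The lower bounds in (i) and (iv) require $m$, the number of states and, in (iv), the Lipschitz constant to exceed absolute constants.
\end{abstract}

\section{Stochastic Kernels as Policies and as Beliefs}

An \emph{information structure} on compact metric spaces $\sX,\sY_1,\sY_2$ is the law $\mu$ of a triple $(X,Y_1,Y_2)$. Player $i$ observes the signal $Y_i$ and chooses an action $u_i\in\sU_i$, and player 1 then pays $c(X,u_1,u_2)$ to player 2. Writing $-i$ for the other player, we meet two kinds of stochastic kernels:
\[
\gamma_i:\sY_i\to\cP(\sU_i),\qquad b_i:\sY_i\to\cP(\sX\times\sY_{-i}).
\]
The first is a \emph{policy}. The second is the \emph{belief} of player $i$, that is, the conditional law of $(X,Y_{-i})$ given $Y_i$.

Let $J_\mu(\gamma_1,\gamma_2)$ be the expected payment, and put $\oJ_\mu(\gamma_1)=\sup_{\gamma_2}J_\mu$ and $\uJ_\mu(\gamma_2)=\inf_{\gamma_1}J_\mu$. The games considered here have a value $\val(\mu)=\inf\oJ_\mu=\sup\uJ_\mu$; see \cite{MS} or Lemma~\ref{iteration}. We measure the quality of policies by
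\[
\reg_\mu(\gamma_1)=\oJ_\mu(\gamma_1)-\val(\mu),\qquad
\gap_\mu(\gamma_1,\gamma_2)=\oJ_\mu(\gamma_1)-\uJ_\mu(\gamma_2).
\]
The gap is the sum of the regrets of the two players. An \emph{$m$-game}, $m\ge2$, has at most $m$ actions for each player and a continuous cost with $|c|\le1$.

Saldi and Y\"uksel \cite{SY} introduced weak and strong kernel mean embedding topologies, and argued that the weak form suits policies and the strong form suits models. For Markov decision processes with dominated, weakly continuous transitions, they showed that the uniform version of strong convergence makes values converge and makes optimal policies of the approximate models asymptotically optimal. They proposed as the next goal learning guarantees under probabilistic conditions on the kernels, such as weak continuity or Lipschitz continuity in Wasserstein distance.

We carry out this program for zero-sum Bayesian games, without domination. Each belief acts on the policy of the other player, so the two kernels are composed indefinitely, and no discount factor damps the later compositions. The central question is therefore how much the $k$th composition can matter.

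\subsection{Summary of Main Results}

Table~\ref{summary} collects the results on learning. The rates in it come from a sharp answer to the question just raised, which we describe first.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Information structures & Value & Regret $\le\varepsilon$, $\varepsilon$ fixed & Regret $\to0$\\
\hline
All & yes & yes & no\\
Weakly continuous beliefs & yes & yes & no\\
Compact in the sense of Definition~\ref{compactdef} & yes & yes & yes\\
Lipschitz beliefs (Section~\ref{lipsec}) & rate $\log m/\log n$ & yes & rate $\log m/\log n$\\
\hline
\end{tabular}
\caption{What can be learned in all $m$-games from independent samples (Theorems~\ref{universal}--\ref{lipschitz}).}
\label{summary}
\end{table}

\subsubsection{Depth of Beliefs}

The first-order belief of a player concerns the state. The belief of order $k+1$ concerns the state and the opponent's belief of order $k$. Two structures are \emph{$k$-equivalent} if the state and the beliefs of order $k$ have the same joint law under both (Definition~\ref{hierarchy}).

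\begin{theorem}\label{main1}
In every $m$-game, the values of $k$-equivalent structures differ by at most $6\log m/k$. Moreover, every structure admits a pair of policies that depend only on beliefs of order $k$ and have gap at most $6\log m/k$. For $|\sX|\ge50$ and $m\ge5^6$, there is an $m$-game in which neither bound can be improved beyond the order $\min\{1,\log m/k\}$, for any $k$.
\end{theorem}

This is proved in Theorems~\ref{depthupper} and~\ref{depthlower}. If the cost is bounded in the kernel mean embedding norms of the actions, then the Hilbert space structure that \cite{SY} places on policies removes the factor $\log m$.

\medskip\noindent{\bf Relation with Mertens' Problem.}
In general-sum games, beliefs of arbitrarily high order can decide the outcome \cite{Rub}. In a finite zero-sum game, the value is a continuous function of the law of the belief hierarchies \cite[Chapter III]{MSZ}. Mertens \cite{Mer} asked whether this continuity is uniform over all games with bounded costs. Gensbittel, P\k{e}ski and Renault \cite{GPR} showed that it is not, using games whose action sets grow exponentially with the order of beliefs. Theorem~\ref{main1} shows that exponential growth is necessary, and it gives the rate for every order. We know of no earlier rate valid for all information structures.

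\subsubsection{Robustness and Model Learning}

Under total variation convergence of the signal marginals, strong kernel mean embedding convergence of beliefs is exactly what is needed for all values to converge (Theorem~\ref{values}). It makes optimal policies robust precisely at those structures whose expected costs are jointly continuous in the weak kernel mean embedding topology (Theorem~\ref{policies}). Outside this class the obstruction concerns every learning method, and cannot be removed by a change of topology.

\begin{theorem}\label{main2}
Let the data be $n$ independent samples from an unknown $\mu$.
\begin{itemize}
\item[(i)] One learned model, which does not use the cost, has the following property almost surely, for every $\mu$. In every $m$-game its value tends to $\val(\mu)$, and for each fixed $\varepsilon>0$ it yields policies whose gap under $\mu$ is eventually below $\varepsilon$.
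\item[(ii)] There is a $2$-game with three states and signals in the Cantor set in which no rule has regret tending to zero in probability for all $\mu$ with weakly continuous beliefs.
\item[(iii)] Let $\sX$ be finite, let $\sY_i=[0,1]^d$, and let the beliefs be $L$-Lipschitz in Wasserstein distance. In every $m$-game, the minimax error for the value and the minimax regret are at most $C(d,L,|\sX|)\min\{1,\log m/\log n\}$. This order is attained by some $m$-game if $|\sX|\ge50$, $m\ge5^6$ and $L$ exceeds an absolute constant.
\end{itemize}
\end{theorem}

With a single decision maker, the regret vanishes for every $\mu$, and it does so at a polynomial rate in the setting of (iii); see Remark~\ref{single}.

\medskip\noindent{\bf Relation with Continuity in Information Structures.}
Hogeboom-Burr and Y\"uksel \cite{HY} study the continuity of values under total variation, setwise and weak convergence of $\mu$; weak convergence alone does not suffice. The role of conditional beliefs in payoff continuity is also known from \cite{KM}. Existence and approximation results for equilibria, such as \cite{MW,HZ}, typically assume that the law of $(Y_1,Y_2)$ has a density with respect to the product of its marginals. That assumption excludes, for example, any commonly observed nonatomic variable. The statements about convergence of values in Theorem~\ref{values} and Theorem~\ref{main2}(i) are elementary. The main contributions are Theorem~\ref{main1} and the last two parts of Theorem~\ref{main2}.

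\medskip\noindent{\bf Sources of the Methods.}
Our upper bounds use the dual extrapolation method of Nesterov \cite{Nes}, a relative of the prox-method of Nemirovski \cite{Nem}. That a few rounds of an iterative method use only local information is familiar from distributed linear programming \cite{KMW}. Our lower bound takes from \cite{GPR} the idea of dealing a Markov chain alternately to the players and penalizing the first inconsistent report. We build the chain from one-time authentication codes \cite{WC}, and then stretch it along a path like that of the electronic mail game \cite{Rub}. The proof of Theorem~\ref{main2}(ii) is a diagonal argument of the kind used against universal estimators, as in \cite{AN}.

\subsection{Notation and Conventions}

The law of $Y_i$ is $\mu_i$, and $\Gamma_i$ is the set of policies of player $i$. We write $b_i\phi(y)=\int\phi\,db_i(y)$, and we extend $c$ bilinearly to signed measures on the action sets. The norm $\|\cdot\|_{TV}$ is dual to the supremum norm. Every reproducing kernel is defined on a compact metric space, is continuous and bounded by one, and has a Hilbert space that is dense in the continuous functions. The norm $\|\nu\|_\M$ of the kernel mean embedding of $\nu$ is the supremum of $\int\phi\,d\nu$ over the unit ball of that Hilbert space. Learning rules are jointly measurable and may be randomized. Logarithms are natural.

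\section{An Iteration in Bochner Spaces}\label{itsec}

We treat two cases together. In each, $\sZ_i$ denotes $\cP(\sU_i)$, viewed as a compact convex subset of a normed space.
\begin{itemize}
\item[(F)] For an $m$-game, use the $\ell_1$ norm, $\psi(z)=\sum_uz(u)\log z(u)$ and $\Omega=\log m$.
\item[(K)] A \emph{kernel game} has compact metric action spaces with reproducing kernels, and a continuous cost such that $|c(x,\nu_1,\nu_2)|\le\|\nu_1\|_\M\|\nu_2\|_\M$ for all signed measures. Use the norm $\|\cdot\|_\M$, $\psi(z)=\|z\|_\M^2/2$ and $\Omega=1/2$.
\end{itemize}
In both cases $\psi$ has oscillation at most $\Omega$ and is $1$-strongly convex; in case (F) this is Pinsker's inequality. For $\theta$ in the dual space, let $W(\theta)$ be the minimum of $\langle\theta,z\rangle+\psi(z)$ over $\sZ_i$, and let $\sigma(\theta)$ be the minimizer. Then
\begin{equation}\label{convex}
\langle\theta,z\rangle+\psi(z)\ge W(\theta)+\tfrac12\|z-\sigma(\theta)\|^2,\qquad z\in\sZ_i.
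\end{equation}
Adding two instances of \eqref{convex} gives $\|\sigma(\theta)-\sigma(\theta')\|\le\|\theta-\theta'\|_*$.

Policies are elements of the Bochner space $L_2(\mu_i,\sZ_i)$. The beliefs act on them through the conditional costs
\[
F_1\gamma_2(y_1)=\int c(x,\cdot,\gamma_2(y_2))\,db_1(y_1),\qquad
F_2\gamma_1(y_2)=-\int c(x,\gamma_1(y_1),\cdot)\,db_2(y_2).
\]
In this notation,
\begin{equation}\label{pairing}
J_\mu(\gamma_1,\gamma_2)=\int\langle F_1\gamma_2,\gamma_1\rangle\,d\mu_1=-\int\langle F_2\gamma_1,\gamma_2\rangle\,d\mu_2 .
\end{equation}
The conditional Jensen inequality gives, for $q=1,2$,
\begin{equation}\label{contraction}
\int\|F_i\gamma-F_i\gamma'\|_*^q\,d\mu_i\le\int\|\gamma-\gamma'\|^q\,d\mu_{-i}.
\end{equation}
Starting from $\theta_i^0=0$, define pointwise on $\sY_i$
\begin{equation}\label{scheme}
\zeta_i^t=\sigma(\theta_i^t),\qquad
\gamma_i^t=\sigma(\theta_i^t+F_i\zeta_{-i}^t),\qquad
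\theta_i^{t+1}=\theta_i^t+F_i\gamma_{-i}^t .
\end{equation}
Let $\bar\gamma^T=\bar\gamma^T(\mu)$ be the pair of policies $T^{-1}\sum_{t=0}^{T-1}\gamma^t$. The next lemma is the standard estimate for this method \cite{Nes}; we include its short proof.

\begin{lemma}\label{iteration}
For every $\mu$ and $T\ge1$, we have $\gap_\mu(\bar\gamma^T)\le2\Omega/T$.
\end{lemma}

\begin{proof}
Fix a player and a signal, drop the index $i$, and let $g=F_i\gamma_{-i}^t$ and $g'=F_i\zeta_{-i}^t$. By \eqref{convex},
\begin{align*}
W(\theta^{t+1})&\ge W(\theta^t+g')+\tfrac12\|\zeta^{t+1}-\gamma^t\|^2+\langle g-g',\zeta^{t+1}\rangle\\
&\ge W(\theta^t+g')+\langle g-g',\gamma^t\rangle-\tfrac12\|g-g'\|_*^2,\\
W(\theta^t+g')&\ge W(\theta^t)+\langle g',\gamma^t\rangle+\tfrac12\|\gamma^t-\zeta^t\|^2 .
\end{align*}
Hence
\[
W(\theta^{t+1})-W(\theta^t)\ge\langle g,\gamma^t\rangle+\tfrac12\|\gamma^t-\zeta^t\|^2-\tfrac12\|g-g'\|_*^2 .
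\]
Integrate against $\mu_i$ and add over the two players. The linear terms cancel by \eqref{pairing}, and the quadratic terms have a nonnegative sum by \eqref{contraction}. Since $\theta_i^T=TF_i\bar\gamma^T_{-i}$, all policies $\pi_1,\pi_2$ satisfy
\[
0\le\sum_i\int\bigl(W(\theta_i^T)-W(0)\bigr)d\mu_i
\le T\bigl(J_\mu(\pi_1,\bar\gamma_2^T)-J_\mu(\bar\gamma_1^T,\pi_2)\bigr)+2\Omega .
\]
Taking the infimum over $\pi_1$ and $\pi_2$ completes the proof.
\end{proof}

\section{Depth of Beliefs}

\begin{definition}[Beliefs of Order $k$]\label{hierarchy}
Let $h_i^0$ be constant. Let $h_i^{k+1}(y)$ be the pair formed by $h_i^k(y)$ and the law of $(X,h_{-i}^k(Y_{-i}))$ under $b_i(y)$. Two structures with the same state space are \emph{$k$-equivalent} if $(X,h_1^k(Y_1),h_2^k(Y_2))$ has the same law under both.
\end{definition}

\subsection{The Upper Bound}

\begin{theorem}\label{depthupper}
Let $k\ge1$. Put $\varepsilon_k=6\log m/k$ for an $m$-game and $\varepsilon_k=3/k$ for a kernel game. There are maps $\pi_1,\pi_2$, depending only on the game and on $k$, such that
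\[
\gap_\mu(\pi_1\circ h_1^k,\pi_2\circ h_2^k)\le\varepsilon_k\quad\text{for every }\mu .
\]
If $\mu$ and $\nu$ are $k$-equivalent, then $|\val(\mu)-\val(\nu)|\le\varepsilon_k$.
\end{theorem}

\begin{proof}
The case $k=1$ is trivial because $\varepsilon_1\ge2$. Otherwise take $T=\lfloor k/2\rfloor\ge k/3$. If a policy of player $-i$ is a fixed measurable function of $h_{-i}^l$, then its image under $F_i$ is a fixed measurable function of $h_i^{l+1}$. By induction, $\theta_i^t$ is a function of $h_i^{2t}$ and $\gamma_i^t$ is a function of $h_i^{2t+1}$, and these functions do not depend on $\mu$. Lemma~\ref{iteration} gives the first claim. Moreover, $\val(\mu)$ lies between
\[
\uJ_\mu(\bar\gamma_2^T)=\frac1T\int\min_{z\in\sZ_1}\langle\theta_1^T,z\rangle\,d\mu_1
\quad\text{and}\quad
\oJ_\mu(\bar\gamma_1^T)=-\frac1T\int\min_{z\in\sZ_2}\langle\theta_2^T,z\rangle\,d\mu_2 .
\]
These numbers differ by at most $\varepsilon_k$, and they are the same for $k$-equivalent structures.
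\end{proof}

We prove sharpness in two steps. We first construct a game in which beliefs of order about $\log m$ change the value by a constant. We then multiply this order by $r$ at the price of dividing the change by $r$, without adding actions. The construction includes a random mask, which is needed only in Section~\ref{lipsec}.

\subsection{A Chain of Authenticated Keys}

Let $\F$ be the field with five elements, and let $R\ge3$ be odd. For \emph{keys} $K=(\alpha,\beta)$ and $K'=(\alpha',\beta')$ in $\F^2$, put
\[
\tau(K,K')=\beta+\alpha'\alpha+\beta'\alpha^2 .
\]
Draw independent uniform keys $K_l=(\alpha_l,\beta_l)$, $0\le l\le R$, and define the \emph{items}
\[
S_0=K_0,\qquad S_l=(K_l,\tau_l)\in\F^3,\quad\text{where }\tau_l=\tau(K_{l-1},K_l),\quad 1\le l\le R .
\]
Player 1 submits reports $a_l\in\F^3$ for $l=1,3,\dots,R$, and player 2 for $l=2,4,\dots,R-1$. Put $a_0=S_0$. The report $a_l=(K',t)$ \emph{passes} if $t=\tau(K,K')$, where $K$ is the key in $a_{l-1}$. The cost $c_0$ equals $1$ if the first report that fails has an odd index, $-1$ if it has an even index, and $0$ if all reports pass. A player is \emph{truthful} if each of that player's reports satisfies $a_l=S_l$.

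\begin{lemma}\label{chain}
The following hold, also if the reports use independent randomization.
\begin{itemize}
\item[(a)] If player 1 is truthful and player 2 uses only $S_2,S_4,\dots,S_{R-1}$, then $\E c_0\le0$.
\item[(b)] If player 2 is truthful and player 1 uses only $S_1,S_3,\dots,S_{R-2}$, then $\E c_0\ge1/5$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a player who faces a truthful opponent. Condition on the randomization and on all items of positive index that have this player's parity. Suppose that the player's first false report is $a_l=(\alpha',\beta',t)$. All earlier reports pass. The key $K_{l-1}$ enters the conditioning only through $\tau_l$, where the uniform term $\beta_{l-1}$ is added. Hence $\alpha_{l-1}$ is conditionally uniform. The report passes if and only if
\[
t-\tau_l=(\alpha'-\alpha_l)\alpha_{l-1}+(\beta'-\beta_l)\alpha_{l-1}^2 .
\]
This nontrivial equation has at most two solutions. The conditional expected loss of the player is therefore at least $3/5-2/5=1/5$. Truthful reports give zero loss, and (a) follows.

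In (b), the same bound applies on the event that some report of index below $R$ is false. This event and the report $a_R$ are independent of $K_{R-1}$. On the complementary event, all reports before $a_R$ pass, and $a_R$ fails with probability $4/5$.
\end{proof}

\subsection{Stretching the Chain}\label{stretch}

Let $r\ge3$ be odd, and put $N=(R-1)r$. Nature draws the chain, a uniform $e\in\{0,\dots,r-1\}$, and uniform \emph{addresses} $w_1,w_2\in\{0,1\}^N$, all independently. Player 1 is placed at the even endpoint of the edge $\{e,e+1\}$, and player 2 at the odd endpoint. The state is $X=(S_0,(-1)^e)$, which takes $50$ values, and the cost is $(-1)^ec_0$. Player $i$ observes the address $w_i$, the player's own position $j$, and the following items:
\[
\begin{array}{ll}
S_1,S_3,\dots,S_{R-2},\tilde S_R&\text{if }j=0,\\
S_0,S_1,\dots,S_R&\text{if }0<j<r,\\
S_2,S_4,\dots,S_{R-1}&\text{if }j=r .
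\end{array}
\]
For a function $\xi:\{0,1\}^N\to\F^3$, let $\mu^\xi$ be the structure with $\tilde S_R=S_R+\xi(w_1)$. Let $\mu^*$ be the structure in which $\tilde S_R$ is uniform and independent of everything else. Denote the truthful policy of player 2 by $\gamma_2^\circ$.

\begin{lemma}\label{telescope}
Under each of these structures, $J(\gamma_1,\gamma_2^\circ)=r^{-1}\E[c_0\mid e=0]$ for every $\gamma_1$. Moreover, $\val(\mu^\xi)\le0$ and $\val(\mu^*)\ge1/(5r)$.
\end{lemma}

\begin{proof}
Let player 2 be truthful, and let $j$ be an interior even position. The joint law of the chain and the two actions is the same given $e=j-1$ as given $e=j$. These two edges carry opposite signs, so their contributions cancel. Only $e=0$ remains, which proves the formula. Lemma~\ref{chain}(b) then gives the bound on $\val(\mu^*)$.

Under $\mu^\xi$, player 1 can recover $S_R$ and be truthful at every position. The edges then cancel in pairs around the interior odd positions. Only $e=r-1$ remains, with a positive sign, and Lemma~\ref{chain}(a) applies.
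\end{proof}

To follow the beliefs, we write each signal as a sequence of digits. Put
\[
t_0(j)=0,\qquad t_l(j)=(l-1)r+j\ \ (l\text{ odd}),\qquad t_l(j)=lr-j\ \ (l\ge2\text{ even}).
\]
One can picture a token that bounces between the ends of the path and carries $S_l$ on its $l$th crossing; it passes position $j$ at time $t_l(j)$. For each $j$, the times of the items observed at $j$ increase strictly with $l$. Digit $t\ge0$ of a signal at position $j$ records:
\begin{itemize}
\item whether $j=t$, and whether $r-j=t$;
\item bit $t$ of the address, if $t<N$;
\item the observed item with $t_l(j)=t$, if there is one.
\end{itemize}
In particular, $\tilde S_R$ is in digit $t_R(0)=N$. The digits determine the signal, and they take at most $D$ values, where $D\ge2$ is an absolute constant. Let $y^{\le t}$ denote the digits $0,\dots,t$ of $y$, with $y^{\le-1}$ empty.

\begin{lemma}\label{digits}
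The structures $\mu^\xi$ and $\mu^*$ have the same signal marginals, and they give the same law to $(X,Y_1^{\le N-1},Y_2^{\le N-1})$. Under each of them, and for every $t\ge-1$, the conditional law of $(X,Y_{-i}^{\le t})$ given $Y_i=y$ is a function of $y^{\le t+1}$. For $t\le N-2$, this function is the same for all these structures.
\end{lemma}

\begin{proof}
The structures differ only in $\tilde S_R$. The item $S_R$ is uniform and independent of $S_1,\dots,S_{R-2}$. This proves the first sentence. The last sentence follows from the first two, so it remains to prove the second. Digit $0$ tells whether the position $j$ is $0$, $r$ or interior.

Suppose that $j$ is interior. The opponent is at $j-1$ or $j+1$, with equal probabilities. For a given player, the direction determines the sign in the state, and $S_0$ is in digit $0$. Fix the direction. The position indicators in $Y_{-i}^{\le t}$ are determined by those in $y^{\le t+1}$. If $j>t+1$, then $Y_{-i}^{\le t}$ contains no item of positive index. If $j\le t+1$, then $y^{\le t+1}$ reveals $j$. In that case, since $|t_l(j\pm1)-t_l(j)|\le1$, it contains $S_l$ for every index $l$ that appears in $Y_{-i}^{\le t}$. The opponent's address is independent and uniform, and $\tilde S_R$ is generated from $S_R$ and independent randomness. The claim follows.

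Suppose that $j\in\{0,r\}$. The sign and the position of the opponent are then known. Apart from independent address bits, $(X,Y_{-i}^{\le t})$ consists of $S_0,\dots,S_I$, where $I\ge0$ is determined by $t$ and $j$. For an observed index $l\ge2$, the opponent's item $S_{l-1}$ is in digit $t_l(j)-1$. Also, $t_1(0)=0$. Hence $y^{\le t+1}$ contains every observed item of index at most $I+1$. If it contains $\tilde S_R$, it contains the whole address too, and so it determines $S_R$ under $\mu^\xi$. Under $\mu^*$, the item $\tilde S_R$ is irrelevant.

Finally, let $l$ be the least observed index that is at least $I+2$, if there is one. The items $S_0,\dots,S_I$ and the observed items before $l$ are functions of $K_0,\dots,K_{l-2}$. The observed items from $l$ onward involve only the keys $K_{l-1},\dots,K_R$. They do not affect the conditional law.
\end{proof}

Given $m\ge5^6$ and $k\ge1$, we choose
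\begin{equation}\label{parameters}
R=2\Bigl\lfloor\frac{\log m}{\log125}\Bigr\rfloor-1,\qquad
r=\text{the least odd integer}\ \ge\max\Bigl\{3,\frac{k}{R-1}\Bigr\}.
\end{equation}
Each player has at most $125^{(R+1)/2}\le m$ actions. The resulting $m$-game does not depend on $k$, and we call it $G_m$. It can be defined on any state space with at least $50$ points, by extending the cost continuously. We have $N\ge k$ and
\begin{equation}\label{rsize}
1/r\ge\kappa\min\{1,\log m/k\}
\end{equation}
for an absolute constant $\kappa>0$.

\begin{theorem}\label{depthlower}
Let $m\ge5^6$ and $k\ge1$. In the game $G_m$, there are two finite $k$-equivalent structures whose values differ by at least $(\kappa/5)\min\{1,\log m/k\}$. Under one of them, every policy of player 1 that depends only on $h_1^k$ has at least this regret.
\end{theorem}

\begin{proof}
Take $\mu^*$ and any $\mu^\xi$. By Lemma~\ref{digits} and induction on $l\le N$, the belief $h_i^l(y)$ is a function of $y^{\le l-1}$, and this function is the same under both structures. The first part of that lemma now shows that the structures are $k$-equivalent. Lemma~\ref{telescope} and \eqref{rsize} give the difference of the values. A policy that depends only on $h_1^k$ does not use $\tilde S_R$ at position $0$. By Lemmas~\ref{chain}(b) and~\ref{telescope}, its regret under $\mu^\xi$ is at least $1/(5r)$.
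\end{proof}

\begin{remark}
With the reproducing kernel $1_{\{u=u'\}}$ on the actions, an $m$-game divided by $m$ is a kernel game. Taking $m=5^6$ shows that the order $1/k$ for kernel games is sharp as well.
\end{remark}

\section{Strong Kernel Mean Embedding Topology for Information Structures}

Fix reproducing kernels on $\sX\times\sY_2$ and $\sX\times\sY_1$.

\begin{definition}[Strong Convergence]
We say that $\mu_n\to\mu$ \emph{strongly} if, for $i=1,2$,
\[
\|\mu_{n,i}-\mu_i\|_{TV}\to0\qquad\text{and}\qquad\int\|b_{n,i}(y)-b_i(y)\|_\M^2\,\mu_i(dy)\to0 .
\]
\end{definition}

The second condition is convergence in the strong kernel mean embedding topology of \cite{SY}, with exponent two. The first makes the choice of versions of $b_{n,i}$ irrelevant.

In this section, a \emph{finite game} has finite action sets and a continuous cost $c(x,y_1,y_2,u_1,u_2)$, which may depend on the signals. We scale it so that $|c|\le1$. Section~\ref{itsec} applies to such games without change. For finite action sets, the weak kernel mean embedding topology on $\Gamma_i$ is the weak$^*$ topology of $L_\infty(\mu_i)^{\sU_i}$, and it is compact and metrizable \cite{SY}. By \eqref{pairing}, $J_\mu$ is separately continuous, so optimal policies exist.

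\begin{lemma}\label{composition}
Suppose that the signal marginals of $\mu_n$ converge to those of $\mu$ in total variation. Then $\mu_n\to\mu$ strongly if and only if
\begin{equation}\label{test}
b_{n,i}\phi\to b_i\phi\ \text{ in }L_1(\mu_i)\quad\text{for all }\phi\in C(\sX\times\sY_{-i}),\ i=1,2 .
\end{equation}
In that case, in every finite game, $\gamma_n\to\gamma$ in $L_1(\mu_{-i})$ implies $F_{n,i}\gamma_n\to F_i\gamma$ in $L_1(\mu_i)$.
\end{lemma}

\begin{proof}
The reproducing kernel Hilbert space is dense in the continuous functions, and its unit ball is totally bounded in the supremum norm by the Arzel\`a--Ascoli theorem. These facts give the two directions of the equivalence.

For the last claim, let $\pi$ be a continuous policy. By the Stone--Weierstrass theorem and \eqref{test}, $F_{n,i}\pi\to F_i\pi$. Apply \eqref{contraction} to $\mu_n$ and to $\mu$, and use the convergence of the marginals. This gives
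\[
\limsup_n\|F_{n,i}\gamma_n-F_i\gamma\|_{L_1(\mu_i)}\le2\|\gamma-\pi\|_{L_1(\mu_{-i})}.
\]
Continuous policies are dense in $L_1$, and the claim follows.
\end{proof}

\begin{theorem}\label{values}
Suppose that the signal marginals of $\mu_n$ converge to those of $\mu$ in total variation. Then $\mu_n\to\mu$ strongly if and only if $\val(\mu_n)\to\val(\mu)$ in every finite game. In that case, for every $m$-game and every fixed $T$,
\[
\limsup_n\gap_\mu\bigl(\bar\gamma^T(\mu_n)\bigr)\le2\log m/T .
\]
\end{theorem}

\begin{proof}
Assume strong convergence, and let $\gamma_1$ be optimal for $\mu$. By Lemma~\ref{composition},
\[
\val(\mu_n)\le\oJ_{\mu_n}(\gamma_1)=-\int\min_{u_2}F_{n,2}\gamma_1\,d\mu_{n,2}\longrightarrow\oJ_\mu(\gamma_1)=\val(\mu).
\]
The same argument for player 2 gives convergence of the values. Since $\sigma$ is Lipschitz, Lemma~\ref{composition} and induction in \eqref{scheme} show that $\bar\gamma_i^T(\mu_n)\to\bar\gamma_i^T(\mu)$ in $L_1(\mu_i)$. The gap is $1$-Lipschitz in each policy for this norm, so Lemma~\ref{iteration} gives the displayed bound.

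Conversely, take $\phi\in C(\sX\times\sY_2)$ and $g\in C(\sY_1)$. The game with cost $u_1(\phi(x,y_2)-g(y_1))$, where $u_1=\pm1$, has value $-\|b_{n,1}\phi-g\|_{L_1(\mu_{n,1})}$. Convergence of values thus gives
\[
\limsup_n\|b_{n,1}\phi-b_1\phi\|_{L_1(\mu_1)}\le2\|b_1\phi-g\|_{L_1(\mu_1)} .
\]
The right side can be made arbitrarily small. The same holds for player 2, and \eqref{test} follows.
\end{proof}

Fix nested finite Borel partitions of $\sX,\sY_1,\sY_2$, indexed by $\ell$, whose meshes tend to zero. Let $\E_\ell$ denote averaging over the cells of a signal space with respect to $\mu_i$. The \emph{quantized structure} $\mu^{[\ell]}$ is obtained as follows. Draw $(X,Y_1,Y_2)$ from $\mu$, replace $X$ by a fixed point of its cell, and redraw each $Y_i$ independently from $\mu_i$ conditioned on its cell. The signal marginals are unchanged. For continuous $\phi$, the difference $b_i^{[\ell]}\phi-\E_\ell b_i\phi$ tends to zero uniformly. Martingale convergence and Lemma~\ref{composition} give
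\begin{equation}\label{quantized}
\mu^{[\ell]}\to\mu\quad\text{strongly}.
\end{equation}

\begin{definition}[Compact Structure]\label{compactdef}
For $f\in C(\sX)$, put $B_fg=\E[f(X)g(Y_1)\mid Y_2]$. We call $\mu$ \emph{compact} if $\|B_fg_n\|_{L_1}\to0$ for every $f\in C(\sX)$ and every sequence $g_n$ that tends to zero weakly$^*$ in $L_\infty(\mu_1)$.
\end{definition}

If the law of $(Y_1,Y_2)$ has a density with respect to $\mu_1\otimes\mu_2$, as in \cite{MW}, then $\mu$ is compact. Indeed, $B_f$ then has an integrable kernel, which can be approximated in $L_1$ by finite sums of products.

\begin{theorem}\label{policies}
The following are equivalent.
\begin{itemize}
\item[(i)] The structure $\mu$ is compact.
\item[(ii)] In every finite game, $J_\mu$ is jointly continuous on $\Gamma_1\times\Gamma_2$ for the weak kernel mean embedding topologies.
\item[(iii)] In every finite game, if $\mu_n\to\mu$ strongly and $\gamma_{n,1}$ is any optimal policy for $\mu_n$, then $\reg_\mu(\gamma_{n,1})\to0$.
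\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Approximate the cost uniformly by sums of products $f(x)f_1(y_1)f_2(y_2)$. We see that weak convergence of $\gamma_{n,1}$ to $\gamma_1$ implies $F_2\gamma_{n,1}\to F_2\gamma_1$ in $L_1(\mu_2)$. By \eqref{pairing}, (ii) holds.

Assume (ii). Then $\oJ_\mu$ is continuous, because $\Gamma_2$ is compact. It suffices to show that the weak limit $\gamma_1$ of any convergent subsequence of $\gamma_{n,1}$ is optimal. For each $\gamma_2$, Lemma~\ref{composition} and Theorem~\ref{values} give, along this subsequence,
\[
J_\mu(\gamma_1,\gamma_2)=\lim_n\int\langle F_{n,1}\gamma_2,\gamma_{n,1}\rangle\,d\mu_{n,1}\le\lim_n\val(\mu_n)=\val(\mu).
\]
Thus (iii) holds.

Suppose that (i) fails. There are then $f$, $\delta>0$ and a weakly$^*$ null sequence $g_n$ such that $|f|\le1$, $|g_n|\le1/2$ and $\|B_fg_n\|_{L_1}\ge\delta$. For each $\ell$, choose $n$ with $\|\E_\ell g_n\|_{L_1}\le\delta/2$, and put $g'_\ell=g_n-\E_\ell g_n$. Consider the cost $f(x)u_1u_2$ with $u_i=\pm1$. Its value is zero under every structure, since either player can toss a fair coin. The policy with mean action $g'_\ell$ is optimal for $\mu^{[\ell]}$, because $\E_\ell g'_\ell=0$. Its regret under $\mu$ is $\|B_fg'_\ell\|_{L_1}\ge\delta/2$. By \eqref{quantized}, (iii) fails.
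\end{proof}

\section{Applications to Model Learning}

\subsection{Learning under Arbitrary Information Structures}

Given $n$ independent samples from $\mu$, choose $\ell_n\to\infty$ so slowly that the number $M_n$ of product cells is $o(n)$. The learned model is the finite structure given by the empirical frequencies of these cells. Beliefs on signal cells without data are chosen arbitrarily.

For the analysis, we lift this model to a structure $\hat\mu_n$ on the original spaces by drawing the signals within their cells as in $\mu^{[\ell_n]}$. The value and the iterates \eqref{scheme} of $\hat\mu_n$ are those of the finite model, so they are computed from the data alone. Optimal policies of the finite model are optimal for $\hat\mu_n$.

The distance $\Delta_n=\|\hat\mu_n-\mu^{[\ell_n]}\|_{TV}$ is the $\ell_1$ error of the empirical frequencies. The Cauchy--Schwarz inequality and the triangle inequality give, respectively,
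\begin{equation}\label{empirical}
\E\Delta_n\le\sqrt{M_n/n},\qquad
\int\|\hat b_{n,i}-b_i^{[\ell_n]}\|_{TV}\,d\mu_i\le2\Delta_n .
\end{equation}

\begin{theorem}\label{universal}
For every $\mu$, almost surely, $\hat\mu_n\to\mu$ strongly. On this event, the following hold in every $m$-game.
\begin{itemize}
\item[(a)] $\val(\hat\mu_n)\to\val(\mu)$.
\item[(b)] $\limsup_n\gap_\mu(\bar\gamma^T(\hat\mu_n))\le2\log m/T$ for every fixed $T$.
\item[(c)] If $\mu$ is compact, then optimal policies of the learned model have vanishing regret.
\end{itemize}
\end{theorem}

\begin{proof}
Changing one sample changes $\Delta_n$ by at most $2/n$. The bounded differences inequality, \eqref{empirical} and the Borel--Cantelli lemma show that $\Delta_n\to0$ almost surely. Strong convergence follows from \eqref{quantized} and \eqref{empirical}. Now apply Theorems~\ref{values} and~\ref{policies}.
\end{proof}

\subsection{Vanishing Regret Cannot Be Achieved Universally}

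It is natural to let $T$ grow with $n$ in Theorem~\ref{universal}(b), perhaps in a way that depends on the data. The next result shows that neither this nor any other rule succeeds for all structures.

Let $\sX=\{-1,0,1\}$, $\sY_1=\sY_2=\{-1,1\}^{\mathbb N}$ and $\sU_1=\sU_2=\{-1,1\}$. Consider the cost
\begin{equation}\label{smallgame}
c(x,u_1,u_2)=1_{\{x=0\}}u_1u_2-xu_1 .
\end{equation}
Call a structure \emph{elementary} if it has a density, with respect to the uniform measure, that depends on finitely many coordinates.

\begin{theorem}\label{impossible}
In the game \eqref{smallgame}, suppose that a rule $\hat\gamma_{n,1}$ has regret tending to zero in probability under every elementary structure. Then there are a structure $\mu$, with uniform signal marginals and weakly continuous beliefs, and integers $n_k\uparrow\infty$ such that, almost surely,
\[
\reg_\mu(\hat\gamma_{n_k,1})\ge1/8\quad\text{for all sufficiently large }k .
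\]
\end{theorem}

\begin{proof}
The rule must eventually act on a coordinate of $Y_1$ that predicts the state, however weakly. We then hide a copy of this coordinate in $Y_2$.

We will choose positive numbers with $\delta_1=1/4$ and $\delta_{j+1}\le\delta_j/2$, and disjoint finite sets $A_j\subset\mathbb N$. For $a\in\prod_jA_j$ and $1\le k\le\infty$, define $\mu_a^k$ as follows. The signal $Y_1$ is uniform. We set $Y_{2,a_j}=Y_{1,j}$ for $j<k$, and the other coordinates of $Y_2$ are independent fair signs. Given the signals, $X$ equals $0$ with probability $1/2$ and $\pm1$ with probability $(1\pm f_k)/4$, where $f_k=\sum_{j\le k}\delta_jY_{1,j}$. Note that $|f_k|\le1/2$. All these structures have uniform signal marginals and weakly continuous beliefs. For finite $k$, they are elementary.

Identify a policy of player 1 with its mean action $g:\sY_1\to[-1,1]$. Let $k$ be finite, and put $g_0=\E[g\mid Y_{1,j},\,j<k]$. Then
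\[
2\oJ_{\mu_a^k}(g)=\E|g_0|-\E[f_{k-1}g_0]-\delta_k\E[gY_{1,k}]\ge-\delta_k\E[gY_{1,k}],
\]
with equality for $g=Y_{1,k}$. Hence the value is $-\delta_k/2$, and
\begin{equation}\label{finitestage}
\reg_{\mu_a^k}(g)\ge\tfrac12\delta_k\bigl(1-\E[gY_{1,k}]\bigr).
\end{equation}
Under $\mu_a^\infty$, player 2 knows $Y_1$, so $2\oJ(g)=\E|g|-\E[f_\infty g]\ge\E|g|/2$. The value is zero, and for every $k$,
\begin{equation}\label{limitstage}
\reg_{\mu_a^\infty}(g)\ge\tfrac14\E[gY_{1,k}].
\end{equation}

Suppose that $\delta_1,\dots,\delta_k$ and $A_1,\dots,A_{k-1}$ have been chosen. There are only finitely many structures $\mu_a^k$. By the hypothesis and \eqref{finitestage}, we can choose $n_k>n_{k-1}$ so that the event
\[
\mathcal E_k=\Bigl\{\int\hat g_{n_k}(y)\,y_k\,\mu_1(dy)\ge1/2\Bigr\}
\]
has probability at least $1-2^{-k}$ under each of them. Here $\hat g_n$ is the mean action of $\hat\gamma_{n,1}$, and $\mu_1$ is the uniform law. Then take $|A_k|=2^{n_k}4^k$ and $\delta_{k+1}=\min\{\delta_k/2,\,2^{-k}/n_k\}$.

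Now let the $a_j$ be independent and uniform in $A_j$. Fix $k$, condition on $a_1,\dots,a_{k-1}$, and compare $n_k$ samples from $\mu_a^k$ with $n_k$ samples from $\mu_a^\infty$, averaged over the remaining $a_j$. Condition also on the sampled values of $Y_1$. For $j\ge k$, the sampled coordinates of $Y_2$ in $A_j$ form an $n_k\times|A_j|$ matrix, and these matrices are independent. In the first experiment the matrix is uniform. In the second, one uniformly chosen column is replaced by a prescribed vector. The likelihood ratio is $2^{n_k}/|A_j|$ times the number of columns equal to that vector. Its variance is $(2^{n_k}-1)/|A_j|\le4^{-j}$. The sampled signals can therefore be coupled to agree outside an event of probability $\sum_{j\ge k}2^{-j-1}=2^{-k}$.

Since $|f_\infty-f_k|\le2\delta_{k+1}$, the sampled states can then be coupled to agree outside a further event of probability at most $n_k\delta_{k+1}\le2^{-k}$. Thus the probability that $\mathcal E_k$ fails under $\mu_a^\infty$, averaged over $a$, is at most $3\cdot2^{-k}$. For some fixed $a$, these failure probabilities are summable in $k$. The Borel--Cantelli lemma and \eqref{limitstage} complete the proof.
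\end{proof}

\subsection{Sharp Rates under Lipschitz Beliefs}\label{lipsec}

Let $\sX$ be finite, and let $\sY_i=[0,1]^d$ with the maximum norm. Let $W_1$ be the Wasserstein distance for the metric $1_{\{x\ne x'\}}+|y-y'|$. We say that $\mu$ has \emph{$L$-Lipschitz beliefs} if there are versions such that
\[
W_1(b_i(y),b_i(y'))\le L|y-y'|\quad\text{for }y,y'\in\operatorname{supp}\mu_i,\ i=1,2 .
\]
By continuity, these beliefs are carried by $\sX\times\operatorname{supp}\mu_{-i}$. All Lipschitz constants below refer to the supports.

\begin{theorem}\label{lipschitz}
Let $n\ge2$ and $0<\delta\le1/2$. There is $C=C(d,L,|\sX|)$ such that the following hold for every $m$-game and every $\mu$ with $L$-Lipschitz beliefs.
\begin{itemize}
\item[(a)] If $\nu$ has the same signal marginals as $\mu$, and $\int W_1(b_i^\mu,b_i^\nu)\,d\mu_i\le\delta$ for $i=1,2$, then
\[
|\val(\nu)-\val(\mu)|\le C\min\Bigl\{1,\frac{\log m}{\log(1/\delta)}\Bigr\}.
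\]
\item[(b)] For a partition and a number $T$ that depend only on $(n,d,L)$,
\[
\E|\val(\hat\mu_n)-\val(\mu)|+\E\gap_\mu\bigl(\bar\gamma^T(\hat\mu_n)\bigr)\le C\min\Bigl\{1,\frac{\log m}{\log n}\Bigr\}.
\]
\end{itemize}
Conversely, there are absolute constants $L_0,\kappa'>0$ such that the following hold in the game $G_m$ whenever $|\sX|\ge50$, $m\ge5^6$ and $L\ge L_0$.
\begin{itemize}
\item[(c)] Some $\mu,\nu$ as in (a) have values that differ by at least $\kappa'\min\{1,\log m/\log(1/\delta)\}$.
\item[(d)] Over structures with $L$-Lipschitz beliefs, every estimator of the value has worst-case expected error at least $\kappa'\min\{1,\log m/\log n\}$. The same bound holds for the expected regret of every rule for player 1.
\end{itemize}
\end{theorem}

\begin{proof}
We first bound the Lipschitz constants of the iterates \eqref{scheme} for $\mu$, taking the maximum over the two players. For a policy $\gamma$, we have $\Lip(F_i\gamma)\le L(2+\Lip\gamma)$. Since $\sigma$ is $1$-Lipschitz,
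\[
2+\Lip\gamma^t\le(1+L)(2+\Lip\theta^t),\qquad
2+\Lip\theta^{t+1}\le(1+L)^2(2+\Lip\theta^t).
\]
So, for $t<T$, the policies $\zeta^t,\gamma^t$ and their images under $F_i$ are $\Lambda$-Lipschitz, where $\Lambda=2(1+L)^{2T}$. This bound does not involve $m$.

\smallskip
(a) For each $u_2$, the function $(x,y_1)\mapsto c(x,\bar\gamma_1^T(y_1),u_2)$ is $\Lambda$-Lipschitz. Hence
\[
\val(\nu)\le\oJ_\nu(\bar\gamma_1^T)\le\oJ_\mu(\bar\gamma_1^T)+\Lambda\delta\le\val(\mu)+2\log m/T+\Lambda\delta .
\]
The lower bound is symmetric. Take $T=\max\{1,\lfloor\log(1/\delta)/(4\log(2+L))\rfloor\}$, so that $\Lambda\delta\le2(1+L)^2\sqrt\delta$. Since values lie in $[-1,1]$, this proves (a).

\smallskip
(b) Partition $\sX$ into points and $\sY_i$ into cubes of side $s=1/\lfloor n^{1/(2d+2)}\rfloor$. Both $s$ and $\E\Delta_n$ are at most $Cn^{-1/(2d+2)}$. Let $\Pi$ denote averaging over these cubes, and use hats for objects that belong to $\hat\mu_n$. Let $\hat\gamma$ be a policy that is constant on cells, and let $\gamma$ be one of the true iterates. Then
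\[
\hat F_i\hat\gamma-F_i\gamma=(\hat F_i\hat\gamma-\Pi F_i\hat\gamma)+\Pi F_i(\hat\gamma-\gamma)+(\Pi F_i\gamma-F_i\gamma).
\]
By \eqref{empirical}, \eqref{contraction} and the Lipschitz bound,
\[
\|\hat F_i\hat\gamma-F_i\gamma\|_{L_1}\le\|\hat\gamma-\gamma\|_{L_1}+\eta,\qquad\eta=2\Delta_n+\Lambda s .
\]
Put $\rho_t=\max_i\|\hat\theta_i^t-\theta_i^t\|_{L_1}$. The learned iterates are constant on cells, so \eqref{scheme} gives
\[
\|\hat\gamma_i^t-\gamma_i^t\|_{L_1}\le2\rho_t+\eta,\qquad\rho_{t+1}\le3\rho_t+2\eta .
\]
Thus $\rho_t\le(3^t-1)\eta$, and
\[
\gap_\mu\bigl(\bar\gamma^T(\hat\mu_n)\bigr)\le2\log m/T+2\cdot3^T\eta .
\]
Choose
\[
T=\max\Bigl\{1,\Bigl\lfloor\frac{\log n}{(4d+4)\log(3(1+L)^2)}\Bigr\rfloor\Bigr\}.
\]
Then $3^T\E\eta\le Cn^{-1/(4d+4)}$, which gives the bound on the gap.

The value of the quantized structure is the value under $\mu$ when both players must use policies that are constant on cells. Like $\val(\mu)$, it lies between $\uJ_\mu(\bar\gamma_2^T(\hat\mu_n))$ and $\oJ_\mu(\bar\gamma_1^T(\hat\mu_n))$. It differs from $\val(\hat\mu_n)$ by at most $\Delta_n$. This proves (b).

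\smallskip
(c) We place the structures of Section~\ref{stretch} on an edge of the cube. Number the possible digits $0,\dots,D-1$, and map a signal with digits $(d_t)$ to $\sum_{t\ge0}2d_t(2D)^{-t-1}$. Two signals that first differ in digit $t$ are then at a distance between $(2D)^{-t-1}$ and $(2D)^{-t}$.

If $t\ge1$, Lemma~\ref{digits} shows that their beliefs can be coupled so that the states agree and the opponent's digits agree up to $t-2$. The beliefs are then within $(2D)^{-t+1}$ in $W_1$. If $t=0$, they are within $2$. Hence $\mu^*$ and all $\mu^\xi$ have $L_0$-Lipschitz beliefs, with $L_0=4D^2$.

By the same lemma, $\mu^\xi$ and $\mu^*$ have the same signal marginals, and their beliefs at each signal are within $(2D)^{-N+1}\le2^{-N}$. Take $k=\lceil\log_2(1/\delta)\rceil$ in \eqref{parameters}, and apply Lemma~\ref{telescope} and \eqref{rsize}.

\smallskip
(d) Take $k=\lceil\log_2(100n^2)\rceil$ in \eqref{parameters}, and draw the values of $\xi$ independently and uniformly. With probability at least $0.99$, the $n$ sampled addresses of player 1 are distinct. Given distinct addresses, the sampled items $\tilde S_R$ are uniform and independent of each other and of the other sampled variables. So the sample from $\mu^\xi$, averaged over $\xi$, can be coupled with a sample from $\mu^*$ to agree with probability at least $0.99$. By Lemma~\ref{telescope}, the expected errors of an estimator in these two experiments add up to at least $0.99/(5r)$.

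For the regret, play the learned policy against $\gamma_2^\circ$ in a fresh round, and condition on $e=0$. With probability at least $0.99$, the fresh address $w_1$ is not among the sampled addresses of player 1. On this event, $\xi(w_1)$ is uniform and independent of the sample and of the fresh chain. Thus $\tilde S_R$ acts as independent randomization, and Lemma~\ref{chain}(b) applies. Since $\val(\mu^\xi)\le0$, Lemma~\ref{telescope} shows that the expected regret, averaged over $\xi$, is at least $(0.99/5-0.01)/r\ge1/(6r)$. Both claims now follow from \eqref{rsize}.
\end{proof}

\begin{remark}
Suppose that each of $W_1$ and $\|\cdot\|_\M$ is bounded, on probability measures, by a constant times a positive power of the other. Then parts (a) and (c) hold, with other constants, when $\delta$ is the strong kernel mean embedding distance. This applies to a Mat\'ern kernel on the cube, multiplied by $1_{\{x=x'\}}$. Its Hilbert space is a Sobolev space of H\"older functions, and a Lipschitz function mollified at scale $s$ has a norm that is polynomial in $1/s$.
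\end{remark}

\begin{remark}\label{single}
The logarithmic rate does not come from estimating the kernels. In the setting of part (b),
\[
\int W_1(\hat b_{n,i},b_i)\,d\mu_i\le2\Delta_n+(L+1)s,
\]
and the expectation of the right side is $O(n^{-1/(2d+2)})$. If player 2 has only one action, then the regret of an optimal policy of the learned model is at most $2\|\hat F_1\gamma_2-F_1\gamma_2\|_{L_1}$, where $\gamma_2$ is the only policy of player 2. This tends to zero for every $\mu$, in line with Stone's theorem \cite{Sto}, and it does so at a polynomial rate under Lipschitz beliefs.
\end{remark}

\section{Conclusion}

In zero-sum Bayesian games with at most $m$ actions, beliefs beyond order $k$ affect the value by at most a constant times $\min\{1,\log m/k\}$, and this order is attained once there are enough states and actions. As a result, the strong kernel mean embedding topology suffices for learning values, and for learning policies to any fixed tolerance, under arbitrary information structures. Vanishing regret needs more. It is achievable for compact structures and for Lipschitz beliefs, in the latter case only at a logarithmic rate in the worst case, and it is not achievable under weak continuity alone. We have not tried to minimize the numbers of states and actions in the lower bounds, and we have not treated games in which further signals arrive over time.

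\end{document}
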